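\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bY}{\mathbf{Y}^{\infty}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}

\begin{document}

\title{A short large deviations analysis of a convergence diagnostic
for infinite swapping on finite state spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Infinite swapping is the Monte Carlo scheme obtained from parallel tempering
when temperatures are exchanged infinitely fast. In a long run all assignments
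of temperatures to particles are used equally often. For irreducible,
reversible dynamics on a finite state space, a theorem of Doll, Dupuis and
Nyquist says that, conditioned on a fixed deviation from this equal use, the
output of the algorithm is exponentially unlikely to lie in a sufficiently
small neighborhood of its target. Their proof goes through an ergodic
stochastic control problem. In this paper we replace the control problem by an
explicit perturbation of the empirical measure that preserves the temperature
assignments and lowers the large deviation rate. The argument applies without
change to any number of temperatures and to any continuous convex measure of
the deviation.
\end{abstract}

\section{Introduction}

Dupuis, Liu, Plattner and Doll \cite{DLPD} compared parallel tempering schemes
by means of the large deviation rate of their empirical measures, and were led
to the infinite swapping (INS) algorithm. A way to monitor such schemes was
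proposed in \cite{DPFLD,DD}. One records how much time the particles spend at
the various temperatures, and compares the result with its limit, which is
known to be uniform. Doll, Dupuis and Nyquist \cite[Proposition 5.1]{DDN}
justified this diagnostic for INS with irreducible, reversible jump dynamics on
a finite set. They showed that, given that the record lies outside a fixed
neighborhood of the uniform distribution, the probability that the INS
approximation lies in a small enough neighborhood of the target decays
exponentially in time. The present paper gives a short proof of that theorem.

The difficulty is that the statement is not deterministic. An empirical measure
can produce exactly the right approximation and still have unbalanced
temperature assignments, so one must show that such a measure is never the
cheapest way to create the imbalance. In \cite{DDN} the constraint is removed
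with Lagrange multipliers, the resulting problem is identified with an ergodic
control problem, the optimal cost is bounded using strict convexity of the rate
function, and a contradiction is drawn from the Bellman equation. This is done
for two temperatures and outlined for more. We know of no other proof. Later
studies of INS, such as \cite{LV,DW,DM}, address different questions.

Our proof exhibits a cheaper measure. Take a small mass $t$ from a diagonal
state, one where all particles coincide, and redistribute it according to the
stationary distribution. Both the diagonal state and the stationary
distribution weight all temperature assignments equally, so the diagnostic does
not change. Removing the mass raises the rate by at most $O(t^{2})$, and
redistributing it lowers the rate by at least a positive multiple of $t$. No
multipliers, control theory or strict convexity are involved. The only result
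we quote is the large deviation principle for a finite reversible Markov chain,
which is also the starting point of \cite{DDN}.

Two ingredients are taken from \cite{DDN}. One is the comparison of the decay
rates of the numerator and denominator of the conditional probability, as in
the usual proof of Gibbs conditioning \cite{DZ}. The other is the idea of
looking at a diagonal state, where symmetry and the concavity of the square
root give inequality \eqref{eq:diag} below. We also use the familiar behavior
of Dirichlet forms under contractions \cite{FOT}. All three are proved where
they are needed. What is added here is the perturbation, and its use in place
of the control problem.

The remainder has three parts. Section \ref{sec:model} defines the INS process
and the particle-temperature associations, Section \ref{sec:LD} states the
large deviation principle, and Section \ref{sec:diagnostic} contains the
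theorem on the diagnostic together with its proof.

\section{Infinite swapping on a finite state space}
\label{sec:model}

This section recalls the model of \cite{DDN}. Throughout the paper $\cS$ is a
finite set with at least two points and $K\geq2$ is the number of temperatures.
The dynamics at the $k$th temperature are given by a rate matrix $\Gamma^{k}$
on $\cS$, which is assumed to be irreducible and reversible with respect to a
probability measure $\mu_{k}$. The target is the strictly positive measure
$\mu\doteq\mu_{1}\times\cdots\times\mu_{K}$. Let $\Gamma$ be the rate matrix on
$\cS^{K}$ of $K$ independent chains with rates $\Gamma^{1},\dots,\Gamma^{K}$.
It is irreducible, and reversible with respect to $\mu$.

We write $\cP(A)$ for the simplex of probability measures on a finite set $A$.
The open and closed balls of radius $\epsilon$ about $\mu$, in any fixed metric
that gives $\cP(\cS^{K})$ its usual topology, are denoted by
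$\cN_{\epsilon}(\mu)$ and $\bar{\cN}_{\epsilon}(\mu)$.

\subsection{The infinite swapping process}

Let $\Sigma_{K}$ be the group of permutations of $\{1,\dots,K\}$. For
$\bx\in\cS^{K}$ and $\sigma\in\Sigma_{K}$ put
$\bx^{\sigma}\doteq(x_{\sigma^{-1}(1)},\dots,x_{\sigma^{-1}(K)})$, and define
\[
\bar{\mu}(\bx)\doteq\frac{1}{K!}\sum_{\sigma}\mu(\bx^{\sigma}),\qquad
\rho(\bx)\doteq\frac{\mu(\bx)}{K!\,\bar{\mu}(\bx)}.
\]
The INS process $\bY$ is the jump Markov process on $\cS^{K}$ with rates
\[
\Gamma^{\infty}_{\bx,\by}\doteq\sum_{\sigma}\rho(\bx^{\sigma})\,
\Gamma_{\bx^{\sigma},\by^{\sigma}},\qquad\bx\neq\by.
\]
It is irreducible because $\Gamma$ is. Set $c(\bx,\bx)\doteq0$ and, for
$\bx\neq\by$,
\[
c(\bx,\by)\doteq\bar{\mu}(\bx)\Gamma^{\infty}_{\bx,\by}
=\frac{1}{K!}\sum_{\sigma}\mu(\bx^{\sigma})\Gamma_{\bx^{\sigma},\by^{\sigma}}.
\]
Each summand is symmetric in $\bx$ and $\by$, and the sum runs over the whole
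group. Hence
\begin{equation}
c(\bx,\by)=c(\by,\bx)=c(\bx^{\sigma},\by^{\sigma}),\qquad\sigma\in\Sigma_{K}.
\label{eq:sym}
\end{equation}
In particular $\bY$ is reversible with respect to $\bar{\mu}$.

\subsection{The estimator and the temperature associations}

A run of length $T$ produces an approximation $\eta_{T}^{\infty}$ to $\mu$ and
a vector $\rho_{T}=\{\rho_{T}^{\sigma}\}\in\cP(\Sigma_{K})$ of
particle-temperature associations:
\[
\eta_{T}^{\infty}\doteq\frac{1}{T}\int_{0}^{T}\sum_{\sigma}
\rho(\bY(t)^{\sigma})\,\delta_{\bY(t)^{\sigma}}\,dt,\qquad
\rho_{T}^{\sigma}\doteq\frac{1}{T}\int_{0}^{T}\rho(\bY(t)^{\sigma})\,dt.
\]
Both are linear functions of the empirical measure
$\nu_{T}\doteq\frac{1}{T}\int_{0}^{T}\delta_{\bY(t)}\,dt$. Indeed,
$\eta_{T}^{\infty}=M\nu_{T}$ and $\rho_{T}=L\nu_{T}$, where for
$\nu\in\cP(\cS^{K})$ with density $\theta\doteq\nu/\bar{\mu}$,
\begin{equation}
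(M\nu)(\bx)\doteq\rho(\bx)\sum_{\sigma}\nu(\bx^{\sigma})
=\frac{\mu(\bx)}{K!}\sum_{\sigma}\theta(\bx^{\sigma})
\label{eq:M}
\end{equation}
and $(L\nu)_{\sigma}\doteq\sum_{\bx}\rho(\bx^{\sigma})\nu(\bx)$.

Let $w^{\ast}$ be the uniform distribution on $\Sigma_{K}$, and fix once and
for all a diagonal state $\bd=(z,\dots,z)$, $z\in\cS$. Since
$\rho(\bx^{\sigma})\bar{\mu}(\bx)=\mu(\bx^{\sigma})/K!$ and
$\rho(\bd^{\sigma})=\rho(\bd)=1/K!$, we have
\begin{equation}
L\bar{\mu}=L\delta_{\bd}=w^{\ast}.
\label{eq:neutral}
\end{equation}

\section{Large deviation bounds}
\label{sec:LD}

For $f:\cS^{K}\rightarrow\mathbb{R}$ and $\nu\in\cP(\cS^{K})$ define
\[
\cE(f)\doteq\frac{1}{2}\sum_{\bx,\by}c(\bx,\by)\,[f(\by)-f(\bx)]^{2},\qquad
J(\nu)\doteq\cE\big(\sqrt{\nu/\bar{\mu}}\,\big).
\]
The function $J$ is finite and continuous. By irreducibility $\cE$ vanishes
only on constants, so $J(\nu)>0$ whenever $\nu\neq\bar{\mu}$.

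The empirical measure of an irreducible, reversible jump Markov process on a
finite set satisfies a large deviation principle. This result belongs to the
theory of Donsker and Varadhan \cite{DV}, and is the finite state case of
\cite[Theorem 3.1]{DL}. For $\bY$ it says that for every initial distribution,
every closed $F\subset\cP(\cS^{K})$ and every relatively open
$G\subset\cP(\cS^{K})$,
\begin{equation}
\begin{split}
\limsup_{T\rightarrow\infty}\frac{1}{T}\log P(\nu_{T}\in F)&\leq-\inf_{F}J,\\
\liminf_{T\rightarrow\infty}\frac{1}{T}\log P(\nu_{T}\in G)&\geq-\inf_{G}J,
\end{split}
\label{eq:LDP}
\end{equation}
with $\inf\emptyset=\infty$. The expression for $J$ used in \cite{DL,DDN} is
obtained by expanding the square in $\cE$.

\section{The convergence diagnostic}
\label{sec:diagnostic}

We now show that unbalanced associations make a good approximation unlikely.
The imbalance is measured by a function $\phi$, the basic example being the
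distance to $w^{\ast}$.

\begin{proposition}
\label{prop:main}
Suppose that $\cS$ is finite and that $\Gamma^{1},\dots,\Gamma^{K}$ are
irreducible and reversible. Let $\phi:\cP(\Sigma_{K})\rightarrow\mathbb{R}$ be
continuous and convex, with $\phi(w^{\ast})=0$. For every $a>0$ there exist
$\epsilon>0$ and $\kappa>0$ such that, for any initial distribution and all
sufficiently large $T$,
\begin{equation}
P\big(\eta_{T}^{\infty}\in\cN_{\epsilon}(\mu),\ \phi(\rho_{T})\geq a\big)
\leq e^{-\kappa T}\,P\big(\phi(\rho_{T})\geq a\big).
\label{eq:main}
\end{equation}
\end{proposition}

\begin{remark}
Take $\phi(w)=\Vert w-w^{\ast}\Vert$ for any norm, and let
$\cN_{a}(w^{\ast})$ be the corresponding open ball. Then \eqref{eq:main} reads
\[
P\big(\eta_{T}^{\infty}\in\cN_{\epsilon}(\mu)\,\big|\,
\rho_{T}\notin\cN_{a}(w^{\ast})\big)\leq e^{-\kappa T}
\]
whenever the conditional probability is defined. For $K=2$ this is
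\cite[Proposition 5.1]{DDN}, with the exponential decay obtained in its proof,
and for $K>2$ it is the extension stated in \cite[Remark 5.2]{DDN}. By
\eqref{eq:LDP} the conditioning event has positive probability for large $T$ if
$a<\max_{\bx}\phi(L\delta_{\bx})$, and by convexity it is empty if $a$ exceeds
this maximum.

Lower dimensional diagnostics are included as well. Let
$\beta_{k}(w)\doteq\sum_{\sigma:\sigma(1)=k}w_{\sigma}$, so that
$\beta_{k}(\rho_{T})$ is the share of time the first particle spends at the
$k$th temperature. One may take $\phi=\max_{k}|\beta_{k}-1/K|$, or the deficit
$\phi=\log K+\sum_{k}\beta_{k}\log\beta_{k}$ in the occupation entropy of
\cite{DPFLD}.
\end{remark}

The proposition rests on the following lemma.

\begin{lemma}
\label{lem:move}
Let $\nu\in\cP(\cS^{K})$ satisfy $M\nu=\mu$ and $\nu\neq\bar{\mu}$. Then for
all sufficiently small $t>0$,
\[
\nu^{t}\doteq\nu-t\delta_{\bd}+t\bar{\mu}
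\]
is a probability measure with $\nu^{t}(\bd)>0$ and $J(\nu^{t})<J(\nu)$.
\end{lemma}

\begin{proof}
Write $\theta\doteq\nu/\bar{\mu}$, $f\doteq\sqrt{\theta}$ and
$m\doteq\bar{\mu}(\bd)$. By \eqref{eq:M}, the hypothesis $M\nu=\mu$ says that
$\theta$ has average $1$ on every orbit of $\Sigma_{K}$ in $\cS^{K}$. In
particular $f(\bd)=1$ and $\nu(\bd)=m$. Thus for $0<t<m$, $\nu^{t}$ is a
probability measure with $\nu^{t}(\bd)>0$. By \eqref{eq:sym} the function
$c(\bd,\cdot)$ is constant on orbits, and so the inequality
$2(f-1)\leq f^{2}-1$ gives
\begin{equation}
2\sum_{\by}c(\bd,\by)[f(\by)-1]\leq\sum_{\by}c(\bd,\by)[\theta(\by)-1]=0.
\label{eq:diag}
\end{equation}

We first remove the mass. The density of $\nu-t\delta_{\bd}$ with respect to
$\bar{\mu}$ is $g^{2}$, where $g\doteq f-s1_{\{\bd\}}$ and
$s\doteq1-\sqrt{1-t/m}\in(0,t/m]$. Only the terms of $\cE$ that involve $\bd$
change, and by \eqref{eq:diag}
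\[
\cE(g)-\cE(f)=\sum_{\by}c(\bd,\by)\big(2s[f(\by)-1]+s^{2}\big)\leq Ct^{2},
\]
where $C\doteq m^{-2}\sum_{\by}c(\bd,\by)$.

We then put it back. The density of $\nu^{t}$ is $g^{2}+t$. With
$B\doteq\max\theta$, the function $g$ takes values in $[0,\sqrt{B}]$, and on
this interval the squared derivative of $u\mapsto\sqrt{u^{2}+t}$ is
$u^{2}/(u^{2}+t)\leq B/(B+t)$. Applying the mean value theorem to each term of
$\cE$, we obtain
\[
J(\nu^{t})=\cE\big(\sqrt{g^{2}+t}\,\big)\leq\frac{B}{B+t}\,\cE(g)
\leq\frac{B}{B+t}\big(J(\nu)+Ct^{2}\big).
\]
The right side is less than $J(\nu)$ as soon as $BCt<J(\nu)$. This holds for
small $t$, since $\nu\neq\bar{\mu}$ implies $J(\nu)>0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:main}]
The function $\Phi(\nu)\doteq\phi(L\nu)$ is continuous and convex, and by
\eqref{eq:neutral} it vanishes at $\bar{\mu}$ and at $\delta_{\bd}$. Let
$R\doteq\inf\{J(\nu):\Phi(\nu)>a\}\in[0,\infty]$. We claim that
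\begin{equation}
M\nu=\mu\ \text{ and }\ \Phi(\nu)\geq a\quad\text{imply}\quad J(\nu)>R.
\label{eq:claim}
\end{equation}
Such a $\nu$ differs from $\bar{\mu}$, so we can fix $\nu^{t}$ as in Lemma
\ref{lem:move}. By \eqref{eq:neutral}, $L\nu^{t}=L\nu$. For
$0<u<\nu^{t}(\bd)$ consider the probability measure
$\xi_{u}\doteq(\nu^{t}-u\delta_{\bd})/(1-u)$. Convexity gives
\[
a\leq\Phi(\nu^{t})\leq(1-u)\Phi(\xi_{u})+u\Phi(\delta_{\bd})
=(1-u)\Phi(\xi_{u}).
\]
Hence $\Phi(\xi_{u})>a$, and so $R\leq J(\xi_{u})$. Letting $u\downarrow0$
yields $R\leq J(\nu^{t})<J(\nu)$, which proves \eqref{eq:claim}.

By \eqref{eq:claim}, the image under $M$ of the compact set
$\{\Phi\geq a,\ J\leq R\}$ does not contain $\mu$. It is therefore disjoint
from $\bar{\cN}_{\epsilon}(\mu)$ for some $\epsilon>0$. In other words, $J>R$
on the compact set
\[
F\doteq\{\nu:\ M\nu\in\bar{\cN}_{\epsilon}(\mu),\ \Phi(\nu)\geq a\}.
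\]
The left side of \eqref{eq:main} is at most $P(\nu_{T}\in F)$, so there is
nothing to prove if $F$ is empty. Otherwise $R$ is finite and
$\min_{F}J=R+3\kappa$ for some $\kappa>0$. Applying \eqref{eq:LDP} to $F$ and
to the open set $\{\Phi>a\}$, we find that for all large $T$
\[
P(\nu_{T}\in F)\leq e^{-(R+2\kappa)T}\quad\text{and}\quad
P(\phi(\rho_{T})\geq a)\geq e^{-(R+\kappa)T}.
\]
Together these give \eqref{eq:main}.
\end{proof}

\begin{remark}
Convexity of $\phi$ was used only to show $R\leq J(\nu^{t})$. That inequality
is automatic when the nondecreasing function
$r(a)\doteq\inf\{J(\nu):\Phi(\nu)\geq a\}$ is right continuous at $a$, because
then $R=r(a+)=r(a)$. Thus for an arbitrary continuous $\phi$ with
$\phi(w^{\ast})=0$, the conclusion of Proposition \ref{prop:main} holds for all
but countably many $a>0$. The proof in \cite{DDN} is written for continuity
points of $r$, and deals with other radii by decreasing $a$, which changes the
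conditioning event. The measures $\xi_{u}$ make that step unnecessary.
\end{remark}

\end{document}
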